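# A PROBABILITY ONE CONTRACTION THAT BREAKS THE CURSE OF DIMENSIONALITY

Claude

*Autonomous unpublished manuscript*

We construct a random Bellman operator that is a monotone contraction for every realization of the random numbers, and whose iterates can be evaluated exactly, at any state, without a grid. For every discounted dynamic program with bounded rewards and finitely many actions, the expected cost of accuracy $\epsilon$ is polynomial in $1/\epsilon$ and independent of the state space. Neither densities nor smoothness are needed. The operator replaces the sample mean by an iterated median of perturbed draws. We also prove that fitted value iteration cannot achieve this. If the grid is chosen independently of the reward, then every monotone or nonexpansive scheme needs $\epsilon^{-d+o(1)}$ points in the worst case in dimension $d$.

KEYWORDS: Value iteration, Monte Carlo, curse of dimensionality, iterated median.

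## 1. INTRODUCTION

The theory of stochastic dynamic programs (SDPs) rests on two properties of the Bellman operator $T$: it is monotone, and it is a contraction. They make value function iteration (VFI) globally convergent. They also ensure that higher rewards give higher values, and that errors in the rewards are magnified by at most $1/(1-\rho)$, where $\rho$ is the discount factor. A numerical method that keeps both properties responds to parameter changes in an orderly way, which matters for estimation and comparative statics.

Monte Carlo is used in SDPs for a different reason, namely the hope that its cost will not explode with the dimension of the state. Rust (1997) achieved both aims for a class of models with finitely many actions and regular transition densities. His random operator is always a contraction, and its cost is polynomial in the dimension and in the inverse error $1/\epsilon$. However, Bray (2022) showed that in this class all but a vanishing fraction of the state variables must behave almost like IID noise. Pál and Stachurski (2013) dispensed with densities. They combined a fixed sample of shocks with a nonexpansive approximation operator, obtained a contraction with probability one, and proved consistency. They set the question of computational complexity aside.

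This paper shows that both aims can be achieved for all SDPs with bounded rewards and finitely many actions. We construct a random operator $R$ that is always a monotone contraction of modulus $\rho$, together with an algorithm that returns its iterates exactly. With $K$ actions, the expected cost of root mean square error $\epsilon$ is $O(\epsilon^{-p})$, where

$$p=10+\frac{\log (CK\log^2K)}{\log(1/\rho)}$$

and $C$ is an absolute constant (theorem 5.2). The state space is arbitrary. As $K\to\infty$, this exponent is optimal to first order among all algorithms.

The construction uses two observations. First, adding uniform noise to a bounded random variable turns its mean into a median. Second, an iterated median of threes, unlike a mean, can be determined exactly from rough information on most of its inputs and precise information on very few. The algorithm finds out which inputs matter as it runs.

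This last feature cannot be removed. We prove that any monotone or nonexpansive scheme that fixes its grid before seeing the reward needs $\epsilon^{-d+o(1)}$ points for Lipschitz models in dimension $d$ (theorem 6.1). The bound applies to the algorithm of Pál and Stachurski with any grid-based nonexpansive approximation operator, linear or not.

Several dimension-free methods precede ours. The sparse sampling method of Kearns, Mansour and Ng (2002) is monotone, but costs $\exp(O(\log^2(1/\epsilon)))$. Grill, Valko and Munos (2016) obtain polynomial bounds under conditions on the near-optimal actions. Beck, Jentzen, Kleinberg and Kruse (2025) obtain polynomial cost in general through multilevel Monte Carlo (Giles, 2008). Building on their method, Belomestny (2026a, 2026b) determines the optimal order of the exponent for Lipschitz models. These multilevel estimators subtract one estimate from another, so raising a reward can lower their output. To our knowledge, $R$ is the first monotone contraction to attain polynomial cost without restrictions on the transitions. Earlier lower bounds include Chow and Tsitsiklis (1989) for deterministic algorithms and Reaiche (2016) for sampled scenario trees.

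Our tools also have antecedents. The iterated median is the remedian of Rousseeuw and Bassett (1990), and its concentration is an instance of amplification as in Valiant (1984). Adding uniform noise is dithering (Roberts, 1962). Intersecting bands around estimates of different precision recalls Lepskii (1990), and searching a tree through interval bounds goes back at least to Berliner (1979).

Section 2 states two facts about iterated medians, and section 3 describes the model. Section 4 defines $R$ and bounds its error. Section 5 gives the algorithm and the main theorem. Section 6 treats fixed grids, and section 7 concludes. Deferred proofs are collected in section 8.

## 2. PRELIMINARIES

For a measurable space $\mathbb T$, let $b\mathbb T$ be the bounded measurable real functions on $\mathbb T$. The symbol $\|\cdot\|$ denotes the supremum norm, for vectors as well as functions. Random variables live on $(\Omega,\mathscr F,\mathbf P)$, and $\|Z\|_2:=(\mathbf EZ^2)^{1/2}$. We write $z^\pm:=\max\{\pm z,0\}$ and set

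$$\theta:=2/3.$$

A map is *monotone* if it preserves the pointwise order, and *nonexpansive* if it is 1-Lipschitz for $\|\cdot\|$. Maxima, medians and addition of constants have both properties, and so do their compositions.

Place numbers $\xi_1,\dots,\xi_{3^n}$ at the leaves of a complete ternary tree of height $n$. Let the *value* of each internal node be the median of the values of its three children. The value of the root is the *iterated median* $\operatorname{Med}_n(\xi)$.

Each ancestor of leaf $i$ has two children that are off the path to $i$. We call $i$ *$w$-critical* if, for every ancestor, the closed interval spanned by the values of these two children meets $[\xi_i-w,\xi_i+w]$.

In the next two lemmas, $H>0$ and

$$\xi_i=Y_i+\Theta_i\qquad(i=1,\dots,3^n).\tag{1}$$

Here the $Y_i$ are IID in $[-H,H]$ with mean $\mu$. The $\Theta_i$ are IID uniform on $[-2H,2H]$ and independent of the $Y_i$.

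**LEMMA 2.1** *For all integers $0\le h\le n$ and all $y\ge0$,*

$$\mathbf P\{|\operatorname{Med}_n(\xi)-\mu|>4Hy\}\le\big(1+\theta^{2(h-n)}y^2\big)^{-2^h}.$$

**LEMMA 2.2** *If $\kappa\le n-1$ is an integer and $0\le w\le H\theta^\kappa$, then every leaf $i$ satisfies*

$$\mathbf P\{i\text{ is }w\text{-critical}\mid Y_i\}\le200\cdot3^{-\kappa}.$$

Both are proved in section 8. Together they say that the iterated median estimates $\mu$ with error of order $H\theta^n$, and that at this resolution the expected number of critical leaves is bounded.

## 3. SET UP

### 3.1. The Model

The state space $\mathbb X$ and the shock space $\mathbb U$ are arbitrary measurable spaces. The action set $\mathbb A$ has $K$ elements, with $2\le K<\infty$. In state $x$ the controller picks $a$ from a nonempty set $\Gamma(x)\subset\mathbb A$ and receives $r(x,a)\in[-1,1]$. The next state is $F(x,a,U)$, where $U$ has distribution $\phi$. The maps $\Gamma$, $r$ and $F$ are measurable. The discount factor is $\rho\in(0,1)$, and from now on

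$$H:=1/(1-\rho).$$

The Bellman operator

$$Tv(x):=\max_{a\in\Gamma(x)}\Big\{r(x,a)+\rho\int v[F(x,a,u)]\,\phi(du)\Big\}$$

is a monotone contraction of modulus $\rho$ on $b\mathbb X$. It preserves the ball $\{\|v\|\le H\}$, and its fixed point is the value function $V$. In particular, $\|T^k0-V\|\le\rho^kH$.

### 3.2. Value Function Iteration and Its Cost

We charge one unit for an arithmetic operation, a comparison, a memory access, a random draw, or an evaluation of $\Gamma$, $r$, $F$ or the initial guess. Dimension therefore enters only through the time needed for these primitive operations.

Let $T_n$ be the operator obtained from $T$ by replacing the integral with an average over $n$ draws. Evaluating $T_n^kv(x)$ directly visits about $(Kn)^k$ states. Since $n$ must be a power of $1/\epsilon$ and $k$ is of order $\log(1/\epsilon)$, this is not polynomial. Pál and Stachurski iterate instead with $LT_n$, where $L$ is a nonexpansive approximation operator. We return to that algorithm in section 6.

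## 4. MEDIAN VFI

Our operator keeps estimates at several levels of precision $n=1,2,\dots$. Set

$$s:=8+\lceil\log_2(1+\log_2K)\rceil,\qquad e_n:=H\theta^{n-s}.$$

The number $e_n$ will bound the error at level $n$. We also need the widths

$$w_{n,m}:=H\theta^{3m-2n-4-s}\quad(1\le m\le n+1),\qquad w_{n,n+2}:=0.$$

The first ingredient is a rule for merging estimates $z=(z_1,\dots,z_{n+2})$ of one quantity. Start from $I_0:=[-H,H]$. Given $I_{m-1}=[\alpha,\beta]$, let

$$I_m:=\big[\operatorname{med}(\alpha,\,z_m-w_{n,m},\,\beta),\ \operatorname{med}(\alpha,\,z_m+w_{n,m},\,\beta)\big].\tag{2}$$

Thus $I_m$ is the projection of the band $[z_m-w_{n,m},z_m+w_{n,m}]$ onto $I_{m-1}$. The intervals are nested, $I_m$ depends only on $z_1,\dots,z_m$, and its length is at most $2w_{n,m}$. The last interval is a single point, which we call $Q_n(z)$.

Being built from medians, $Q_n$ is monotone and nonexpansive. It also satisfies

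$$|Q_n(z)-c|\le\max_{1\le m\le n+2}\big(|z_m-c|-w_{n,m}\big)^+\qquad(|c|\le H).\tag{3}$$

To see this, let $y$ be the point of the $m$-th band nearest to $c$, and let $y'$ be the point of $I_{m-1}$ nearest to $c$. The projection of $y$ onto $I_{m-1}$ belongs to $I_m$ and lies between $y$ and $y'$. Hence $\operatorname{dist}(c,I_m)\le\max\{|y-c|,\operatorname{dist}(c,I_{m-1})\}$, and (3) follows by induction.

The second ingredient is a set of labels, which index the random numbers and have no effect on rewards or transitions. Let $\mathbb J$ be the set of strings of positive integers of odd length. The *level* of $j\in\mathbb J$ is its last entry, and $jim$ denotes $j$ followed by $i$ and $m$. Fix, once and for all, independent draws

$$U_{j,i}\sim\phi,\qquad\Theta_{j,i}\sim\text{Uniform}[-2H,2H]\qquad(j\in\mathbb J,\ i\in\mathbb N).$$

For $v\in b(\mathbb X\times\mathbb J)$ and a label $j$ of level $n$, define

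$$Rv(x,j):=\max_{a\in\Gamma(x)}\big\{r(x,a)+\rho\operatorname{Med}_n(\xi^a)\big\},\tag{4}$$

where, for $i=1,\dots,3^n$,

$$\xi_i^a:=Q_n\Big(\big(v[F(x,a,U_{j,i}),\,jim]\big)_{m=1}^{n+2}\Big)+\Theta_{j,i}.$$

*Median VFI* is iteration with $R$ from an initial guess $v\in b\mathbb X$, regarded as a function that ignores the label.

**LEMMA 4.1** *For every $\omega\in\Omega$, the operator $R$ is a monotone contraction of modulus $\rho$ on $b(\mathbb X\times\mathbb J)$. For every $k$ and $v$, the map $r\mapsto R^kv$ is monotone and $H$-Lipschitz.*

PROOF: The maps $Q_n$, $\operatorname{Med}_n$ and $\max$ are monotone and nonexpansive. This gives the first claim, as well as monotonicity in $r$. If $R'$ is built from the reward $r'$, then $\|Rv-R'v'\|\le\|r-r'\|+\rho\|v-v'\|$. Iterating this inequality gives the Lipschitz bound. *Q.E.D.*

It follows that $R$ has a unique fixed point $\hat V$, to which its iterates converge uniformly from every starting point. For each fixed $j$, the map $v\mapsto R^kv(\cdot,j)$ is a monotone contraction of modulus $\rho^k$ on $b\mathbb X$ itself. The next result shows that it is close to $T^k$.

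**THEOREM 4.1** *Let $v\in b\mathbb X$ with $\|v\|\le H$. For all $k\ge0$, all $x\in\mathbb X$ and all labels $j$ of level $n$,*

$$\|R^kv(x,j)-T^kv(x)\|_2\le e_n\qquad\text{and}\qquad\|\hat V(x,j)-V(x)\|_2\le e_n.$$

PROOF: The second bound follows from the first by Fatou's lemma. We prove the first by induction on $k$, the case $k=0$ being trivial. Fix $x$, $j$ and $a\in\Gamma(x)$, and write

$$X_i:=F(x,a,U_{j,i}),\quad Z_{i,m}:=R^{k-1}v(X_i,jim),\quad Y_i:=Q_n(Z_{i,1},\dots,Z_{i,n+2}).\tag{5}$$

The function $R^{k-1}v(\cdot,jim)$ uses only draws whose labels begin with $jim$, so it is independent of $X_i$. For the same reason the $Y_i$ are IID and independent of $(\Theta_{j,i})_i$. Thus $\xi^a$ has the form (1), with mean $\mu_a:=\mathbf EY_1$.

We first bound the bias. The induction hypothesis gives $\|Z_{1,m}-T^{k-1}v(X_1)\|_2\le e_m$. Apply (3) with $c=T^{k-1}v(X_1)$, and use the inequality $(y-w)^+\le y^2/(4w)$. Since $e_m^2/w_{n,m}=e_{n+2}\theta^{n+2-m}$, we get

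$$\Big|\mu_a-\int T^{k-1}v[F(x,a,u)]\,\phi(du)\Big|\le e_{n+2}+\sum_{m=1}^{n+1}\frac{e_m^2}{4w_{n,m}}\le\frac32e_{n+2}=\frac23e_n.\tag{6}$$

Next we bound the fluctuation $D:=\max_a|\operatorname{Med}_n(\xi^a)-\mu_a|$. Let $h:=s-8$ and $y_0:=\theta^{n-h}$, so that $h\ge1$ and $2^{2^h-1}\ge K$. If $h\le n$, then lemma 2.1 and a union bound yield

$$\mathbf E\Big(\frac D{4H}\Big)^2\le y_0^2+K\int_{y_0}^\infty2y\Big(1+\frac{y^2}{y_0^2}\Big)^{-2^h}dy=y_0^2\Big(1+\frac{K\,2^{1-2^h}}{2^h-1}\Big)\le2y_0^2.$$

If $h>n$, the same bound holds because $D\le4H$ and $y_0>1$. In both cases

$$\|D\|_2\le4\sqrt2\,\theta^8e_n\le e_n/3.\tag{7}$$

By (4) and (6), $|R^kv(x,j)-T^kv(x)|\le\rho(D+2e_n/3)$. Now (7) completes the induction. *Q.E.D.*

## 5. EXACT EVALUATION

### 5.1. The Algorithm

Written out in full, the formula for $R^kv(x,j)$ is even larger than the sampling tree of section 3.2. Most of it, however, never has to be read.

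Suppose that for each leaf $i$ of the ternary tree we know a closed interval containing $\xi_i$. We *propagate* these intervals by giving each internal node the median of its children's lower endpoints and the median of their upper endpoints. By monotonicity, each node's interval contains its value. We call a leaf *live* if some number lies in the interior of its interval and in the interior of the interval of each of its ancestors.

**LEMMA 5.1** *The following statements hold.*

1. *A leaf that is not live remains so when leaf intervals are shrunk.*
2. *If no leaf is live, then the interval of the root is the single point $\operatorname{Med}_n(\xi)$.*
3. *If the intervals of all live leaves have length at most $w$, then every live leaf is $2w$-critical.*

The proof is in section 8. Propagation takes one pass up the tree, and finding the live leaves takes one pass down. Both cost $O(3^n)$.

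**Algorithm 1:** Eval$(k,x,j)$, where $j$ has level $n$

1. If $k=0$, return $v(x)$.
2. For each $a\in\Gamma(x)$, carry out steps 3–5.
3. Give each leaf $i=1,\dots,3^n$ the interval $[-H,H]+\Theta_{j,i}$.
4. For $m=1,\dots,n+2$, propagate and find the live leaves. For each live leaf $i$:
   - compute $Z_{i,m}=\text{Eval}(k-1,F(x,a,U_{j,i}),jim)$;
   - replace its interval by $I_m+\Theta_{j,i}$, with $I_m$ obtained from $Z_{i,1},\dots,Z_{i,m}$ by (2).
5. Propagate, and let $y_a$ be the lower endpoint at the root.
6. Return $\max_{a\in\Gamma(x)}\{r(x,a)+\rho y_a\}$.

Draws are generated when first needed and stored in a tree indexed by the labels. All calls therefore refer to one realization of $R$.

**THEOREM 5.1** *Let $v\in b\mathbb X$. For every $\omega$, algorithm 1 terminates and returns $R^kv(x,j)$ exactly. Its expected cost is at most $B^k54^n$, where $B:=CK\log^2K$ and $C$ is an absolute constant.*

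PROOF: We argue by induction on $k$, using the notation in (5). By part 1 of lemma 5.1, a leaf that is live in round $m$ was live in all earlier rounds. Hence $Z_{i,1},\dots,Z_{i,m}$ are available when needed. The interval of leaf $i$ always contains $Y_i+\Theta_{j,i}=\xi_i^a$. Round $n+2$ reduces the interval of every live leaf to a point, after which no leaf is live. Part 2 gives $y_a=\operatorname{Med}_n(\xi^a)$, which proves exactness.

Let $N_{k,n}$ be the supremum of the expected cost over all states and all labels of level $n$. We charge for a draw each time it is used, and take $N_{0,n}=1$. Fix $a$, and let $C_{i,m}$ be the cost that the call for $Z_{i,m}$ would incur if it were made. Let $\mathscr G_i$ be generated by $U_{j,i}$ and the draws whose labels begin with $jim$ for some $m$. Both $Y_i$ and $C_{i,m}$ are $\mathscr G_i$-measurable, and $\mathbf EC_{i,m}\le N_{k-1,m}$.

Put $\kappa:=3m-2n-11-s$, which is at most $n-1$. We claim that

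$$\mathbf P\{\text{the call for }Z_{i,m}\text{ is made}\mid\mathscr G_i\}\le200\cdot3^{-\kappa}.\tag{8}$$

For $m=1$ this holds because $\kappa<0$. At the start of round $m\ge2$, the intervals of all live leaves have length at most $2w_{n,m-1}$. By part 3 of lemma 5.1, the call is made only if $i$ is $4w_{n,m-1}$-critical. Since $4\le\theta^{-4}$, we have $4w_{n,m-1}\le H\theta^\kappa$. Criticality is determined by $Y_i$, $\Theta_{j,i}$ and the values of the other leaves, and the last two are jointly independent of $\mathscr G_i$. Lemma 2.2 now gives (8).

Multiply (8) by $C_{i,m}$, take expectations, and sum over leaves, rounds and actions. With $C_1$ an absolute constant covering the work outside recursive calls,

$$N_{k,n}\le C_1K(n+2)3^n+200\cdot3^{11+s}K\sum_{m=1}^{n+2}27^{\,n-m}N_{k-1,m}.$$

If $N_{k-1,m}\le B^{k-1}54^m$ for all $m$, then the sum is at most $8B^{k-1}54^n$. Also $(n+2)3^n\le54^n$. The induction therefore closes whenever $B\ge K(C_1+1600\cdot3^{11+s})$. Since $3^s\le3^9(1+\log_2K)^2$, the stated $B$ suffices. *Q.E.D.*

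### 5.2. Polynomial Cost

We can now state the main result. Given $\epsilon\in(0,1)$, set

$$k:=\Big\lceil\frac{\log(2H/\epsilon)}{\log(1/\rho)}\Big\rceil,\qquad n:=s+\Big\lceil\frac{\log(2H/\epsilon)}{\log(3/2)}\Big\rceil,\qquad V_\epsilon:=R^k0(\cdot,j),\tag{9}$$

where $j$ is any label of level $n$.

**THEOREM 5.2** *Every SDP of section 3.1 has the following properties.*

1. *For every $\omega$, the function $V_\epsilon$ is obtained by iterating a monotone contraction of modulus $\rho$, and $r\mapsto V_\epsilon$ is monotone and $H$-Lipschitz.*
2. *For every $x$, we have $\|V_\epsilon(x)-V(x)\|_2\le\epsilon$.*
3. *For every $x$, algorithm 1 computes $V_\epsilon(x)$ exactly, at expected cost at most*

$$C'K^2\Big(\frac{2H}\epsilon\Big)^p,\qquad p:=10+\frac{\log(CK\log^2K)}{\log(1/\rho)},$$

*where $C$ and $C'$ are absolute constants.*

PROOF: Part 1 is lemma 4.1. Part 2 follows from theorem 4.1, since $e_n\le\epsilon/2$ and $\rho^kH\le\epsilon/2$. For part 3, the inequality $54<(3/2)^{10}$ gives $B^k54^n\le B\,54^{s+1}(2H/\epsilon)^p$. Finally, $B\,54^{s+1}=O(K\log^8K)=O(K^2)$. *Q.E.D.*

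No algorithm has an exponent below $\log K/\log(1/\rho)$, by the argument of Kearns, Mansour and Ng (2002). In a deterministic $K$-ary tree, a unit reward hidden at depth $t$ changes the value by $\rho^t$, and detecting it takes order $K^t$ evaluations. For fixed $\rho$, the ratio of $p$ to this lower bound tends to one as $K\to\infty$.

The algorithm also yields a policy. Since (6) and (7) are uniform over actions, the maximizer in step 6 falls short of the maximum in $TV(x)$ by at most $2\epsilon$ in expectation. Choosing this action in every period, with fresh draws, loses at most $2H\epsilon$ in total.

### 5.3. The Monotone and Lipschitz Cases

Because the iterates are computed exactly, the output inherits structure from the model. Suppose that $\mathbb X$ is partially ordered and that $\Gamma$, $r$ and $F$ are increasing in $x$. By (4), $R$ preserves the class of functions that increase in $x$. Hence $V_\epsilon$ is increasing for every $\omega$.

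Suppose next that $\mathbb X=[0,1]^d$, that $\Gamma\equiv\mathbb A$, that each $r(\cdot,a)$ is 1-Lipschitz, and that each $F(\cdot,a,u)$ is $\Lambda$-Lipschitz. Induction on (4) shows that $V_\epsilon$ always has Lipschitz constant at most $\Lambda_k:=\sum_{t<k}(\rho\Lambda)^t$. The same is true of $T^k0$. This leads to accuracy in the supremum norm.

**PROPOSITION 5.1** *In the Lipschitz case, let $\delta\in(0,1)$, and let $\bar V$ be the pointwise median of an odd number*

$$q\ge8\big(d\log\lceil\Lambda_k/\epsilon\rceil+\log(1/\delta)\big)$$

*of independent copies of $V_\epsilon$. Then $\mathbf P\{\|\bar V-V\|>3\epsilon\}\le\delta$.*

PROOF: Choose $\lceil\Lambda_k/\epsilon\rceil^d$ points such that every state is within $\epsilon/(2\Lambda_k)$ of one of them. At each point, $|V_\epsilon-T^k0|>\epsilon$ has probability at most $1/4$, by theorem 4.1. By Hoeffding's inequality, the corresponding probability for $\bar V$ is at most $e^{-q/8}$. So with probability at least $1-\delta$, we have $|\bar V-T^k0|\le\epsilon$ at all of the points. Both functions are $\Lambda_k$-Lipschitz, which gives $\|\bar V-T^k0\|\le2\epsilon$. *Q.E.D.*

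Thus uniform accuracy multiplies the cost of each evaluation by a factor linear in $d$. The map $r\mapsto\bar V$ is still monotone and $H$-Lipschitz.

## 6. FITTED VFI ON FIXED GRIDS

Algorithm 1 uses the rewards it has seen to decide which states to visit. We now show that this is necessary.

Let $\mathbb X=[0,1]^d$ and $\Gamma\equiv\{0,1\}$. Let $\mathscr R$ be the set of rewards that are bounded by one and 1-Lipschitz in $x$, and write $V_r$ for the value function under $r$.

A *grid scheme* is a random finite set $G\subset\mathbb X$ together with a random map $\Phi\colon\mathscr R\to\mathbb R$ such that $\Phi(r)$ depends only on the values of $r$ on $G\times\{0,1\}$. We assume joint measurability in $\omega$ and these values. The pair $(G,\Phi)$ may depend in any way on $F$, $\phi$, $\rho$ and $\epsilon$, but not on $r$. The scheme is

- *stable* if all realizations of $\Phi$ are monotone, or all are $H$-Lipschitz;
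- *$\epsilon$-accurate* if $\mathbf P\{|\Phi(r)-V_r(0)|\le\epsilon\}\ge3/4$ for every $r\in\mathscr R$.

**EXAMPLE 6.1** Let $L$ be nonexpansive, with $Lv$ determined by the values of $v$ on a finite grid chosen independently of $r$. As in lemma 4.1, the fixed point of $LT_n$ is $H$-Lipschitz in $r$. Its value at $0$ is therefore a stable grid scheme, whatever the sample size. The same holds for any method that solves a finite controlled Markov chain on $G$, constructed from $F$ and $\phi$, with the original rewards and discount factor.

**THEOREM 6.1** *Fix $\rho\in(0,1)$, $d\in\mathbb N$ and $\eta>0$. There exist an affine $F$, contractive in $x$, and a finitely supported $\phi$ such that, for all sufficiently small $\epsilon$, every stable $\epsilon$-accurate grid scheme satisfies*

$$\mathbf E|G|\ge\epsilon^{-d+\eta}.$$

The exponent $d$ is sharp. In these models $V_r$ is $H$-Lipschitz, so fitted VFI with linear interpolation on a regular grid of $O(\epsilon^{-d})$ points is $\epsilon$-accurate. By contrast, the exponent in theorem 5.2 does not depend on $d$.

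The proof reduces to a problem on a tree. Fix $M,\tau\in\mathbb N$, and let the states at dates $0,\dots,\tau$ form disjoint sets $S_0=\{o\},S_1,\dots,S_\tau$. For $t<\tau$, action $a\in\{0,1\}$ at $x\in S_t$ leads to a uniform draw from a set $S(x,a)$ of $M$ states. These sets partition $S_{t+1}$. Elements of $S_\tau$ are called *terminal*, and for them $S(x,a):=\emptyset$.

Let $\mathcal I$ consist of all pairs $(x,a)$ and one further index $\dagger$. A vector $g\in[-1,1]^{\mathcal I}$ specifies the reward $g(x,a)$ up to date $\tau$ and the reward $g_\dagger$ at every later date. Let $\mathcal V(g)$ be the optimal value at $o$. The function $\mathcal V$ is $H$-Lipschitz and bounded by $H$.

**PROPOSITION 6.1** *There is an absolute constant $\alpha_0>0$ with the following property. Let $\delta\in(0,1)$ and $\ell:=\sqrt{2\log(32H^2|\mathcal I|/\delta^2)}$, and suppose that*

$$\alpha:=\delta\ell^2\tau\sqrt M\rho^{-\tau}\le\alpha_0.$$

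*Let $\Psi\colon[-1,1]^{\mathcal I}\to[-H,H]$ be a jointly measurable random function that is always monotone or always $H$-Lipschitz. Suppose that $\mathbf E(\Psi(g)-\mathcal V(g))^2\le2\delta^2$ for every $g$. If each realization of $\Psi$ depends on the rewards of at most $N$ terminal states, then $N\ge M^\tau/4$.*

The proof is in section 8.

PROOF OF THEOREM 6.1: Let $b\ge4$ be even, and let $\phi$ be uniform on $\{1,\dots,b/2-1\}\times\{1,\dots,b-2\}^{d-1}$. Define

$$F(x,a,u):=\frac{x+u+a\,(b/2-1,0,\dots,0)}b.$$

Each transition shifts the base-$b$ digits of every coordinate and inserts a new leading digit from $\{1,\dots,b-2\}$. The new digits determine $(a,u)$. Hence the states reachable from $0$ form a tree of the kind just described, with $M=(b-2)^d/2$.

Let $h:=b^{-\tau-1}$. The states reachable by date $\tau$ are distinct points of the lattice $b^{-\tau}\mathbb Z^d$. States reached later are at distance at least $h$ from this lattice, because their digits in position $\tau+1$ lie in $\{1,\dots,b-2\}$. For $g\in[-1,1]^{\mathcal I}$, put

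$$r_g(x,a):=\frac h2\Big[g_\dagger+\sum_{y\in S_0\cup\dots\cup S_\tau}\Big(1-\frac{\|x-y\|}h\Big)^+\big(g(y,a)-g_\dagger\big)\Big].$$

The summands have disjoint supports, so $r_g\in\mathscr R$ and $V_{r_g}(0)=(h/2)\mathcal V(g)$. The bracket is a convex combination of $g_\dagger$ and at most one $g(y,a)$. It follows that $g\mapsto(2/h)\Phi(r_g)$ inherits stability from $\Phi$ and involves at most $|G|$ terminal states. It is within $\delta:=2\epsilon/h$ of $\mathcal V(g)$ with probability at least $3/4$.

Fix $\eta'\in(0,1)$, and take $\tau$ maximal subject to $(b/\rho)^\tau\le\epsilon^{-(1-\eta')}$. Then $\delta\rho^{-\tau}\le2b\epsilon^{\eta'}$, while $\tau$ and $\ell^2$ are $O(\log(1/\epsilon))$. So $\delta<1$ and $\alpha\le\alpha_0$ for small $\epsilon$.

Replace the output by zero when $|G|>12\,\mathbf E|G|$. The success probability remains at least $2/3$. Let $q$ be the least odd integer above $36\log(2H/\delta)$, and let $\Psi$ be the median of $q$ independent copies, projected onto $[-H,H]$. These operations preserve stability. By Hoeffding's inequality, $\Psi$ fails with probability at most $e^{-q/18}\le(\delta/2H)^2$, so its mean square error is at most $2\delta^2$. Proposition 6.1 gives

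$$48\,q\,\mathbf E|G|\ge M^\tau\ge M^{-1}\epsilon^{-(1-\eta')\log M/\log(b/\rho)}.$$

Here $q=O(\log(1/\epsilon))$, and $\log M/\log(b/\rho)\to d$ as $b\to\infty$. Choosing $b$ large and $\eta'$ small proves the theorem. *Q.E.D.*

## 7. CONCLUSION

A random Bellman operator can be a monotone contraction with probability one and also break the curse of dimensionality, with no regularity in the transition law. Stable schemes on grids chosen in advance cannot do so. Iterated medians can, because they are determined exactly by a small, reward-dependent part of their inputs.

The result has several limitations. The cost is bounded in expectation rather than for every realization. The action set is finite, and medians do not preserve concavity. The constants are also very large, so we make no claim that algorithm 1 is practical as it stands. It remains open whether a worst-case cost bound is possible, and whether one finite sample can serve all labels.

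## 8. REMAINING PROOFS

PROOF OF LEMMA 2.1: Let $\psi(c):=2\mathbf P\{\xi_1\le c\}-1$. This function is nondecreasing and $1/(2H)$-Lipschitz, and it equals $(c-\mu)/(2H)$ on $[-H,H]$. It is concave on $[-H,\infty)$ and convex on $(-\infty,H]$, with $\psi(\pm3H)=\pm1$. Comparison with chords gives

$$|c-\mu|\le4H|\psi(c)|\qquad(|c|\le3H).\tag{10}$$

Let $f(y):=(3y-y^3)/2$, and let $f^t$ be its $t$-th iterate. If three IID variables each lie below a given point with probability $(1+y)/2$, then their median does so with probability $(1+f(y))/2$. The variables $\psi(\xi_i)$ are uniform on $[-1,1]$, and $\psi$ commutes with medians. Hence $\mathbf P\{|\psi(\operatorname{Med}_n(\xi))|\le y\}=f^n(y)$ for $y\in[0,1]$.

By (10), the probability in the lemma is zero when $y\ge1$. For $y<1$ it is at most $1-f^n(y)\le q_n$, where $q_t:=1-f^t(y)^2\in(0,1]$. Direct calculation gives $q_{t+1}=q_t^2(3+q_t)/4\le q_t^2$, and

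$$\frac1{q_{t+1}}-1=\frac{(2+q_t)^2}{q_t(3+q_t)}\Big(\frac1{q_t}-1\Big)\ge\frac94\Big(\frac1{q_t}-1\Big).$$

The last step uses $4(2+q)^2-9q(3+q)=(1-q)(16+5q)\ge0$. Since $1/q_0-1\ge y^2$, we obtain $q_{n-h}\le(1+\theta^{2(h-n)}y^2)^{-1}$. Finally, $q_n\le q_{n-h}^{2^h}$. *Q.E.D.*

PROOF OF LEMMA 2.2: We may assume that $\kappa\ge1$. For $h=0,\dots,n-1$, let $A_h$ and $A_h'$ be the values of the two off-path children of height $h$. These variables depend on disjoint sets of leaves, so they are independent of each other and of $(Y_i,\Theta_i)$. By the previous proof, $A_h$ and $A_h'$ have distribution function $(1+f^h\circ\psi)/2$. As $f$ is $3/2$-Lipschitz on $[-1,1]$, their density is at most $\theta^{-h}/(4H)$.

Let $p_h(c)$ be the probability that the interval spanned by $A_h$ and $A_h'$ meets $[c-w,c+w]$. For this to happen, either the two values lie on opposite sides of $c$, or one of them lies in $[c-w,c+w]$. Therefore $p_h(c)\le1/2+\theta^{\kappa-h}$, and

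$$\prod_{h<\kappa}p_h(c)\le2^{-\kappa}\exp\Big(2\sum_{t\ge1}\theta^t\Big)=e^42^{-\kappa}.$$

Integrating lemma 2.1 for a tree of height $\kappa$, with $h=0$, gives $\mathbf E|A_\kappa-\mu|\le2\pi H\theta^\kappa$. Consequently

$$\int p_\kappa(c)\,dc=\mathbf E|A_\kappa-A_\kappa'|+2w\le(4\pi+2)H\theta^\kappa.$$

Given $Y_i$, the variable $\xi_i$ has density at most $1/(4H)$. The conditional probability that $i$ is $w$-critical is thus at most

$$\frac1{4H}\int\prod_{h\le\kappa}p_h(c)\,dc\le e^4\Big(\pi+\frac12\Big)3^{-\kappa}\le200\cdot3^{-\kappa}.$$

*Q.E.D.*

PROOF OF LEMMA 5.1: Part 1 holds because shrinking the leaf intervals shrinks all intervals.

Say that a node *straddles* $c$ if $c$ is interior to its interval. If an internal node straddles $c$, then at least two of its children have lower endpoint below $c$, and at least two have upper endpoint above $c$. Some child therefore straddles $c$. If the root's interval has an interior point, following such children leads to a live leaf. This proves part 2.

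For part 3, let leaf $i$ and all its ancestors straddle $c$. We claim that if all ancestors of a node straddle $c$, and the node's lower endpoint is below $c$, then its value is at most $c+w$.

We prove the claim by induction on height. It is clear if the node's upper endpoint is at most $c$. Otherwise the node straddles $c$. If it is a leaf, then it is live, and its interval has length at most $w$. If it is internal, then the induction hypothesis applies to two of its children, and so their median with the third is at most $c+w$.

Each ancestor of $i$ has an off-path child with lower endpoint below $c$. By the claim, this child has value at most $c+w$. Symmetrically, some off-path child has value at least $c-w$. Since $|\xi_i-c|\le w$, the leaf is $2w$-critical. *Q.E.D.*

PROOF OF PROPOSITION 6.1: We draw the reward at random and show that the expected gradient of $\Psi$ nearly satisfies the flow equations of a discounted occupation measure. Such a flow cannot be concentrated on few terminal states. All constants implicit in $O(\cdot)$ are absolute, and $\alpha_0$ is taken as small as needed. Note that $\tau\delta\rho^{-\tau}\le\alpha$.

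*Step 1: Smoothing.* The density $\chi(y):=\cos^2(\pi y/2)$ on $[-1,1]$ satisfies $\int|\chi'|=2$ and $\int(\chi')^2/\chi=\pi^2$. Extend $\Psi$ and $\mathcal V$ to $\mathbb R^{\mathcal I}$ by projecting their arguments onto the cube. Then convolve $\Psi$ in each coordinate with $\chi$ rescaled to $[-\delta/H,\delta/H]$, and keep the name $\Psi$.

The new function is $C^1$, with partial derivatives bounded by $2H^2/\delta$. It is still monotone or $H$-Lipschitz, and it still involves at most $N$ terminal states. By Minkowski's inequality, $\|\Psi(g)-\mathcal V(g)\|_2\le(\sqrt2+1)\delta$ for every $g$.

*Step 2: A random reward.* Draw the following variables independently of each other and of $\Psi$:

- $c_0,\dots,c_\tau,c_\dagger$, with density $\chi$ rescaled to $[-1/4,1/4]$;
- $\lambda$, with density $\chi$ shifted to $[0,2]$;
- $\zeta_y\sim N(0,\sigma^2)$ for each state $y\ne o$, where $\sigma:=1/(8\ell)$;
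- $z_x$, uniform on $[-1,1]$, for each nonterminal $x$.

Set $\zeta_o:=0$. Let $\gamma(x,0):=z_x^+$ and $\gamma(x,1):=z_x^-$, with $\gamma:=0$ at terminal states. Let $\bar\gamma(y):=\gamma(x,a)$ for $y\in S(x,a)$, and $\bar\gamma(o):=0$. Define $g_\dagger:=c_\dagger$ and, for $x\in S_t$,

$$g(x,a):=c_t+\zeta_x-\frac\rho M\sum_{y\in S(x,a)}\zeta_y-200\,\delta\lambda\rho^{-t}\big(\gamma(x,a)+\bar\gamma(x)\big).\tag{11}$$

Except on an event of probability at most $2|\mathcal I|e^{-\ell^2/2}=\delta^2/(16H^2)$, all $|\zeta_y|\le1/8$, and then $\|g\|\le1$. Under any policy, the expected discounted sum of the $\zeta$ terms telescopes to $\zeta_o=0$. (This is the reward shaping of Ng, Harada and Russell, 1999.) The penalties are nonnegative, and they vanish under a policy that always picks an action with $\gamma(x,a)=0$. So, outside the exceptional event, $\mathcal V(g)$ equals

$$V^*:=\sum_{t=0}^\tau\rho^tc_t+\rho^{\tau+1}Hc_\dagger.$$

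Both quantities are bounded by $H$, so $\|\mathcal V(g)-V^*\|_2\le\delta/2$. By Fubini's theorem we can fix a realization of $\Psi$ with

$$\|\Psi(g)-V^*\|_2\le3\delta.\tag{12}$$

From here on, expectations refer only to the variables drawn in this step.

*Step 3: Mass and slackness.* Let $W$ be the gradient of $\Psi$ at $g$. Write $W(x):=\sum_aW(x,a)$ and $|W|(x):=\sum_a|W(x,a)|$. Integrate the derivative of $\Psi(g)-V^*$ with respect to $c_t$ or $c_\dagger$ by parts. The Cauchy–Schwarz inequality and (12) give

$$\Big|\mathbf E\sum_{x\in S_t}W(x)-\rho^t\Big|\le12\pi\delta,\qquad|\mathbf EW_\dagger-\rho^{\tau+1}H|\le12\pi\delta.\tag{13}$$

Let $\nu:=\mathbf E\sum_{i\in\mathcal I}W_i^-$. If $\Psi$ is monotone, then $\nu=0$. If $\Psi$ is $H$-Lipschitz, then $\sum_i|W_i|\le H$, and summing (13) gives $2\nu\le12\pi(\tau+2)\delta$. In both cases

$$\nu\rho^{-\tau}=O(\alpha),\qquad\mathbf E\sum_{x\in S_t}|W|(x)\le\rho^t+12\pi\delta+2\nu\le2\rho^t.\tag{14}$$

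Since $V^*$ does not depend on $\lambda$, integration by parts also gives $|\mathbf E\,\partial\Psi(g)/\partial\lambda|\le3\pi\delta$. Using (11) and $|W_i|=W_i+2W_i^-$, we conclude that

$$\Sigma:=\mathbf E\sum_{t=0}^\tau\rho^{-t}\sum_{x\in S_t,\,a}\big(\gamma(x,a)+\bar\gamma(x)\big)|W(x,a)|\le\frac{3\pi}{200}+4\nu\rho^{-\tau}\le\frac1{20}+O(\alpha).\tag{15}$$

*Step 4: Flow balance.* Fix $t<\tau$, $x\in S_t$ and $a$. For $y\in S(x,a)$, let

$$\Delta_y:=\frac{\partial\Psi(g)}{\partial\zeta_y}=W(y)-\frac\rho MW(x,a).$$

Choose signs $s_y\in\{-1,1\}$ with $s_y\mathbf E\Delta_y=|\mathbf E\Delta_y|$. The variable $Z:=\sum_ys_y\zeta_y/(\sigma\sqrt M)$ is standard normal. Gaussian integration by parts gives

$$\beta(z):=\mathbf E\Big[\sum_ys_y\Delta_y\,\Big|\,z_x=z\Big]=\frac{\sqrt M}\sigma\,\mathbf E\big[Z\,\Psi(g)\mid z_x=z\big].$$

By (11), $\Psi(g)$ is Lipschitz in $z_x$. For $z_x\ne0$ we have $|\partial\Psi(g)/\partial z_x|\le400\,\delta D_x$, where

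$$D_x:=\rho^{-t}|W|(x)+\rho^{-t-1}\sum_{y\in S(x,0)\cup S(x,1)}|W|(y).$$

Hence $\beta$ is Lipschitz, and $\int_{-1}^1|\beta'|\le6400\,\delta\ell\sqrt M\,\mathbf E[|Z|D_x]$.

For all $z,z'\in[-1,1]$ we have $\beta(z)\le|\beta(z')|+\int_{-1}^1|\beta'|$. Average $z$ uniformly. Average $z'$ with density $2(z')^+$ if $a=0$, and with density $2(z')^-$ if $a=1$. The result is

$$\sum_{y\in S(x,a)}|\mathbf E\Delta_y|\le4\,\mathbf E\Big[\gamma(x,a)\sum_{y\in S(x,a)}|\Delta_y|\Big]+6400\,\delta\ell\sqrt M\,\mathbf E[|Z|D_x].\tag{16}$$

For the first term on the right, note that

$$\gamma(x,a)\sum_y|\Delta_y|\le\sum_y\bar\gamma(y)|W|(y)+\rho\,\gamma(x,a)|W(x,a)|.$$

For the second, splitting at $|Z|=\ell$ gives $\mathbf E[|Z|D_x]\le\ell\,\mathbf ED_x+e^{-\ell^2/2}\sup D_x$. By (14), $\sum_{x\in S_t}\mathbf ED_x\le4$. By step 1,

$$e^{-\ell^2/2}\sum_{x\in S_t}\sup D_x\le e^{-\ell^2/2}\rho^{-\tau}|\mathcal I|\frac{2H^2}\delta=\frac{\delta\rho^{-\tau}}{16}\le1.$$

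Now multiply (16) by $\rho^{-t-1}$ and sum over $a$, $x$ and $t$. In view of (15),

$$\mathcal E:=\sum_{t=1}^\tau\rho^{-t}\sum_{y\in S_t}|\mathbf E\Delta_y|\le4\Sigma+O(\alpha)\le\frac15+O(\alpha).\tag{17}$$

*Step 5: Counting.* Let $m(y):=1$ at the terminal states on which $\Psi$ depends, and $m(y):=0$ at the other terminal states. Working backwards, define

$$m(x,a):=\frac1M\sum_{y\in S(x,a)}m(y),\qquad m(x):=\max_am(x,a).$$

These numbers lie in $[0,1]$. Bounding each maximum by a sum shows that $m(o)\le N/M^\tau$.

Let $P_t:=\rho^{-t}\sum_{x\in S_t}m(x)\,\mathbf EW(x)$. Substitute $W(y)=(\rho/M)W(x,a)+\Delta_y$ into $P_{t+1}$, and use $m(x,a)W(x,a)\le m(x)W(x,a)+W(x,a)^-$. This gives

$$P_{t+1}\le P_t+\rho^{-t}\,\mathbf E\sum_{x\in S_t,\,a}W(x,a)^-+\rho^{-t-1}\sum_{y\in S_{t+1}}|\mathbf E\Delta_y|.$$

Summing over $t$ yields $P_\tau\le P_0+\nu\rho^{-\tau}+\mathcal E$. The gradient vanishes at terminal states with $m(y)=0$, so (13) gives $P_\tau\ge1-O(\alpha)$. By (14), $P_0\le2N/M^\tau$. Combining these bounds with (14) and (17),

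$$\frac{2N}{M^\tau}\ge\frac45-O(\alpha)\ge\frac12.$$

*Q.E.D.*
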